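# A short proof of the joint null limit of the sum and maximum statistics based on Kendall's tau

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Consider $n$ i.i.d. observations of $d$ mutually independent continuous variables. Shi, Jiang, Du, and Miao (2024) showed that the normalised sum and maximum of the squared Kendall correlations converge to independent normal and Gumbel limits when $n,d\to\infty$ and $\ln d=o(n^{1/3})$. We give a short proof under the same assumptions. An elementary inequality compares a product over all pairs of variables with the value it would have if the pairs were independent, and its error term involves only four variables. The proof uses no inclusion–exclusion, and it derives both marginal limits instead of assuming them. It also shows that the two statistics remain asymptotically independent under the null hypothesis when $n$ and $d$ tend to infinity at arbitrary rates.

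**KEYWORDS** Asymptotic independence; characteristic function; high dimensions; Kendall's tau; max-sum test

**MATHEMATICS SUBJECT CLASSIFICATIONS** 62G20; 62H15; 60F05

## 1. Introduction

Many tests of independence in high dimensions are built from pairwise rank correlations. Suppose that we observe $n$ independent copies of a vector $\boldsymbol X=(X_1,\dots,X_d)^\top$ with continuous marginal distributions, and wish to test

$$H_0:\ X_1,\dots,X_d\ \text{are mutually independent}.$$

An $L_2$-type statistic adds up the squared correlations and is aimed at dense alternatives. For Kendall's tau, its normal limit under $H_0$ was studied with martingale methods by Leung and Drton (2018) and Mao (2018). An $L_\infty$-type statistic keeps only the largest squared correlation and is aimed at sparse alternatives. Han, Chen, and Liu (2017) obtained its Gumbel limit by Poisson approximation.

Combining the two tests requires their joint null law. Asymptotic independence was established for Pearson-type statistics by Li and Xue (2015) and Feng, Jiang, Liu, and Xiong (2022). For Kendall's tau it is the main result, Theorem 3.1, of Shi et al. (2024). Wang, Liu, Feng, and Ma (2024) treated three classes of rank correlations, and Zhao, Wang, and Feng (2026) added sums of higher powers.

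The proofs of Shi et al. (2024) and Zhao et al. (2026) follow one scheme, which H. Shi (2026) has recently isolated in a general form. The event that the maximum is large is expanded by inclusion–exclusion. For every $q$ and every set of $q$ exceedances, the neighbouring terms are deleted from the sum, and the deletion is controlled by moments whose order grows with $q$. Three limits are then taken in succession. The central limit theorem for the sum must be supplied separately.

In this paper we prove the theorem of Shi et al. (2024), under its original assumptions, by a different route. The joint law is determined by the expectation of a single product over all pairs. A variance computation shows that the factors can be treated as independent, up to an error governed by the four correlations $\tau_{12},\tau_{23},\tau_{34},\tau_{41}$. The central limit theorem in dimension four shows that this error vanishes, and what remains is a calculation for one pair. The normal limit, the Gumbel limit and their independence are obtained together, and no high-dimensional limit theorem is quoted.

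The ingredients have precedents. The transform that we use is the hybrid characteristic function of Chow and Teugels (1979), who studied sums and maxima of independent variables. The four-cycle expectation is the quantity in Hall's (1984) condition for the normality of degenerate U-statistics. Adding one vertex at a time and bounding a variance by four-cycles is the counting method of Chung, Graham, and Wilson (1989) for quasi-random graphs, which we adapt to complex kernels. Related normal and Poisson limits for U-statistics appear in Jammalamadaka and Janson (1986) and Bourguin and Peccati (2014). Our contribution is to apply the counting method to the hybrid transform.

Section 2 defines the statistics and records standard facts about Kendall's tau. Section 3 states the product inequality and the theorems, and Section 4 concludes. Appendix 1 contains two classical tools, and Appendix 2 contains the proofs.

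## 2. Preliminary: the two statistics and their building blocks

Assume $n\ge3$ and $d\ge4$, and put $N=d(d-1)/2$. Unless stated otherwise, limits are taken along an arbitrary sequence of pairs $(n,d)$ with $n\to\infty$ and $d\to\infty$.

Let $R_k$ be the vector of ranks of the $n$ observations of $X_k$. Under $H_0$, the vectors $R_1,\dots,R_d$ are independent uniform permutations of $\{1,\dots,n\}$. Kendall's tau is $\tau_{k\ell}=\tau(R_k,R_\ell)$, where

$$\tau(a,b)=\binom n2^{-1}\sum_{i<j}\operatorname{sign}(a_i-a_j)\operatorname{sign}(b_i-b_j).$$

The statistics of Shi et al. (2024) are

$$S_\tau=\omega_2^{-1/2}\sum_{\ell<k}(\tau_{k\ell}^2-\omega_1),\qquad M_\tau=\omega_1^{-1}\max_{\ell<k}\tau_{k\ell}^2-4\ln d+\ln\ln d,$$

with

$$\omega_1=\frac{2(2n+5)}{9n(n-1)},\qquad \omega_2=\frac{8N(n-2)(100n^3+492n^2+731n+279)}{2025\,n^3(n-1)^3}.$$

Set $Z_{k\ell}=\omega_1^{-1/2}\tau_{k\ell}$ and $\sigma_n^2=\omega_2/(N\omega_1^2)$. The formulas above give $\sigma_n^2\to2$ and

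$$S_\tau=\sum_{\ell<k}\frac{Z_{k\ell}^2-1}{\sigma_n\sqrt N}.\tag{1}$$

The following facts are well known. We include their proofs in Appendix 2.

**Lemma 2.1:** *Under $H_0$:*

1. *The law of $\tau(a,R_1)$ is the same for every permutation $a$. The $Z_{k\ell}$, $\ell<k$, are identically distributed and pairwise independent, and any three of $Z_{12},Z_{23},Z_{34},Z_{41}$ are independent.*
2. *$Z_{12}$ has variance one and is distributed as a sum of $n$ independent symmetric variables bounded by $3/\sqrt n$. Each of its moments is bounded in $n$.*
3. *$(Z_{12},Z_{23},Z_{34},Z_{41})$ converges in distribution to a standard normal vector in $\mathbb R^4$.*

## 3. The proposed method of proof

For $t,y\in\mathbb R$, put $v=4\ln d-\ln\ln d+y$ and

$$\varphi(z)=\exp\Big\{\frac{it(z^2-1)}{\sigma_n\sqrt N}\Big\}\,\mathbf 1\{z^2\le v\}.$$

By (1),

$$e^{itS_\tau}\,\mathbf 1\{M_\tau\le y\}=\prod_{\ell<k}\varphi(Z_{k\ell}).\tag{2}$$

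If the $Z_{k\ell}$ were mutually independent, the expectation of (2) would be $\{\mathrm E\varphi(Z_{12})\}^N$. The first lemma bounds the error of this approximation.

**Lemma 3.1:** *Let $\xi_1,\xi_2,\dots$ be i.i.d. Let $f$ be a measurable complex kernel with $f(a,b)=f(b,a)$, $|f|\le1$ and $\mathrm Ef(a,\xi_1)=\mu$ for every $a$. Write $g_{k\ell}=f(\xi_k,\xi_\ell)-\mu$ and $Q=\mathrm E(g_{12}\,\overline{g_{23}}\,g_{34}\,\overline{g_{41}})$. Then $Q\ge0$ and*

$$\Big|\mathrm E\prod_{1\le\ell<k\le d}f(\xi_k,\xi_\ell)-\mu^N\Big|\le N\sqrt Q.$$

The second lemma will show that this bound tends to zero.

**Lemma 3.2:** *Assume $H_0$. Let $h:\mathbb R\to\mathbb C$ be a fixed continuous function with mean zero under the standard normal law. Let $\psi=\psi_{n,d}$ be complex functions such that $\mathrm E|\psi(Z_{12})|^2=O(1)$ and $\psi(Z_{12})-h(Z_{12})\to0$ in probability. Then*

$$\mathrm E\big\{\psi(Z_{12})\,\overline{\psi(Z_{23})}\,\psi(Z_{34})\,\overline{\psi(Z_{41})}\big\}\to0.$$

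Let $\Phi$ be the standard normal distribution function, and let $F(y)=\exp\{-(8\pi)^{-1/2}e^{-y/2}\}$.

**Theorem 3.1 (Theorem 3.1 of Shi et al. 2024):** *Under $H_0$, if $n,d\to\infty$ and $\ln d=o(n^{1/3})$, then for all $x,y\in\mathbb R$,*

$$\Pr(S_\tau\le x,\ M_\tau\le y)\to\Phi(x)F(y).$$

Under the same assumptions, the continuous mapping theorem gives the null limit of their adaptive statistic $C_\tau=\min\{1-F(M_\tau),1-\Phi(S_\tau)\}$, namely $\Pr(C_\tau\le s)\to2s-s^2$ for $s\in[0,1]$.

**Remark 3.1:** The correlations are not mutually independent: for example, $\tau_{12}=\tau_{23}=1$ forces $\tau_{13}=1$. An inclusion–exclusion proof must therefore control sets of exceedances of every size, including those that contain cycles. In Lemma 3.1 the single number $Q$ accounts for all of this dependence.

The condition $\ln d=o(n^{1/3})$ is used only to evaluate the tail probability $\Pr(Z_{12}^2>v)$. If the Gumbel form of the limit is not required, it can be dropped.

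**Theorem 3.2:** *Under $H_0$, if $n,d\to\infty$ at arbitrary rates, then*

$$\sup_{x,y\in\mathbb R}\big|\Pr(S_\tau\le x,\ M_\tau\le y)-\Phi(x)\Pr(M_\tau\le y)\big|\to0.$$

## 4. Conclusion

Under $H_0$ and for $n,d\to\infty$, Lemma 3.1 reduces the joint law of $S_\tau$ and $M_\tau$ to two calculations in fixed dimension, one for a pair of variables and one for a cycle of four. This gives asymptotic independence at any relative rate, and the normal–Gumbel limit when $\ln d=o(n^{1/3})$. The inequality itself does not use the form of Kendall's tau. We have not pursued other rank correlations, rates of convergence or behaviour under alternatives.

## Appendix 1.

Besides textbook facts, we use two classical results. Neither involves the dimension $d$.

**Lemma A.1 (Theorem 7.1 of Hoeffding 1948):** *Let $T_n$ be a vector of finitely many U-statistics with fixed square-integrable kernels, computed from the first $n$ terms of one i.i.d. sequence. Then $\sqrt n\,(T_n-\mathrm ET_n)$ converges in distribution to the centred normal law with covariance matrix $\lim_n n\operatorname{Cov}(T_n)$.*

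**Lemma A.2 (Cramér's estimate for bounded summands, Feller 1943):** *For each $n$, let $Z$ be a finite sum of independent centred variables bounded by $\delta=\delta_n$, with $\operatorname{Var}Z=1$. If $u=u_n\to\infty$ and $\delta u^3\to0$, then*

$$\Pr(Z>u)\sim(2\pi)^{-1/2}u^{-1}e^{-u^2/2}.$$

Since the growth condition enters through Lemma A.2, we recall its standard proof.

**Proof:** Let $\kappa(s)=\ln\mathrm Ee^{sZ}$. For $0\le s\le u$, let $\Pr_s$ have density $e^{sZ-\kappa(s)}$. Under $\Pr_s$ the summands remain independent, and the law of each is reweighted by a factor between $e^{-2\delta u}$ and $e^{2\delta u}$. Since $\operatorname{Var}\zeta=\min_c\mathrm E(\zeta-c)^2$, it follows that $\kappa''(s)=\operatorname{Var}_sZ=1+O(\delta u)$. Integration gives $\mathrm E_uZ=\kappa'(u)=u+O(\delta u^2)$ and $\kappa(u)=u^2/2+o(1)$.

By the Berry–Esseen inequality, the distribution function of $Z-u$ under $\Pr_u$ is therefore uniformly within $O(\delta u^2)=o(1/u)$ of $\Phi$. The function $e^{-uz}\mathbf 1\{z>0\}$ has total variation 2, so

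$$\Pr(Z>u)=e^{\kappa(u)-u^2}\,\mathrm E_u\big[e^{-u(Z-u)}\mathbf 1\{Z>u\}\big]=e^{-u^2/2+o(1)}\Big\{\int_0^\infty e^{-uz}\,d\Phi(z)+o(1/u)\Big\}.$$

The integral is asymptotic to $(2\pi)^{-1/2}u^{-1}$. ■

## Appendix 2.

**Proof of Lemma 2.1:** (1) Relabel the observations so that $a$ becomes the identity. This preserves $\tau$ and leaves $R_1$ uniform, which proves the first claim. Hence $Z_{k\ell}$ is independent of $\{R_j:j\ne k\}$. Among two distinct pairs of indices, or three pairs forming a path, some pair contains an index that occurs in no other. Its correlation is thus independent of the others, and the independence claims follow.

(2) By (1), $\tau_{12}$ is distributed as $1-4\sum_{j=1}^nI_j/\{n(n-1)\}$, where $I_j=\#\{i<j:R_{1i}>R_{1j}\}$. The map $R_1\mapsto(I_1,\dots,I_n)$ is a bijection onto $\prod_j\{0,\dots,j-1\}$, so the $I_j$ are independent and uniform. Their sum has variance

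$$s^2=\sum_{j=1}^n\frac{j^2-1}{12}=\frac{n(n-1)(2n+5)}{72}.$$

Thus $\operatorname{Var}\tau_{12}=\omega_1$, and $Z_{12}$ is distributed as $\sum_j\zeta_j$ with $\zeta_j=\{(j-1)/2-I_j\}/s$. Each $\zeta_j$ is symmetric, and $|\zeta_j|\le(n-1)/(2s)\le3/\sqrt n$. The moments are bounded because $\mathrm E\cosh Z_{12}=\prod_j\mathrm E\cosh\zeta_j\le e^{9/2}$.

(3) The law of the ranks does not depend on the marginals, so we may take these to be uniform. The four correlations are then centred U-statistics, with bounded kernels, of an i.i.d. sequence in $[0,1]^4$. By (1) and (2), their covariance matrix is $\omega_1$ times the identity. Since $n\omega_1\to4/9$, Lemma A.1 gives the claim. ■

**Proof of Lemma 3.1:** We add the variables one at a time. Put

$$P_m=\prod_{1\le\ell<k\le m}f(\xi_k,\xi_\ell),\qquad U_m=\mathrm E\Big\{\prod_{\ell=1}^mf(\xi_{m+1},\xi_\ell)\ \Big|\ \xi_1,\dots,\xi_m\Big\}.$$

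Then $P_1=1$, $|P_m|\le1$ and $\mathrm EP_{m+1}=\mathrm E(P_mU_m)$. Conditioning on $\xi_{m+1}$ gives $\mathrm EU_m=\mu^m$.

To compute the variance of $U_m$, let $K=\mathrm E(g_{12}\,\overline{g_{23}}\mid\xi_1,\xi_3)$. Conditioning on $\xi_2$ shows that $\mathrm EK=0$. Since also $\overline K=\mathrm E(g_{34}\,\overline{g_{41}}\mid\xi_1,\xi_3)$, we have $\mathrm E|K|^2=Q$. Moreover,

$$|\mu|^2+K=\mathrm E\big\{f(\xi_1,\xi_2)\overline{f(\xi_3,\xi_2)}\ \big|\ \xi_1,\xi_3\big\},$$

and this quantity lies in the closed unit disc. Write $|U_m|^2$ using two new independent copies $\eta,\eta'$ of $\xi_{m+1}$, and integrate over $\xi_1,\dots,\xi_m$ first. This gives

$$\mathrm E|U_m|^2=\mathrm E\prod_{\ell=1}^mf(\eta,\xi_\ell)\overline{f(\eta',\xi_\ell)}=\mathrm E(|\mu|^2+K)^m.$$

For $z,w$ in the closed unit disc, Taylor's formula gives $|z^m-w^m-mw^{m-1}(z-w)|\le m^2|z-w|^2$. Take $z=|\mu|^2+K$ and $w=|\mu|^2$. The linear term has mean zero, so

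$$\mathrm E|U_m-\mu^m|^2=\mathrm E(|\mu|^2+K)^m-|\mu|^{2m}\le m^2Q.$$

Consequently,

$$|\mathrm EP_{m+1}-\mu^m\,\mathrm EP_m|=|\mathrm E\{P_m(U_m-\mu^m)\}|\le m\sqrt Q.$$

As $|\mu|\le1$, iteration over $m=1,\dots,d-1$ yields $|\mathrm EP_d-\mu^N|\le\sum_{m<d}m\sqrt Q=N\sqrt Q$. ■

**Proof of Lemma 3.2:** Let $W$ be the product inside the expectation. By Lemma 2.1(3) and Slutsky's lemma, $W$ converges in distribution to $h(G_1)\overline{h(G_2)}h(G_3)\overline{h(G_4)}$, where the $G_j$ are independent standard normal variables. This limit has mean zero, so it suffices to show that $W$ is uniformly integrable.

Let $a_1,\dots,a_4$ be the moduli of the four factors of $W$. Any three of them are independent by Lemma 2.1(1). Hölder's inequality therefore gives

$$\mathrm E|W|^{3/2}=\mathrm E\prod_{j=1}^4\Big(\prod_{r\ne j}a_r^2\Big)^{1/4}\le\prod_{j=1}^4\Big(\mathrm E\prod_{r\ne j}a_r^2\Big)^{1/4}=\big\{\mathrm E|\psi(Z_{12})|^2\big\}^3=O(1).\qquad■$$

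**Proof of Theorem 3.1:** Fix $t$ and $y$, and let $v$ and $\varphi$ be as in Section 3. Write

$$Z=Z_{12},\qquad Y=(Z^2-1)/\sigma_n,\qquad A=\{Z^2>v\},\qquad p=\Pr(A),\qquad \mu=\mathrm E\varphi(Z).$$

*Step 1: one tail probability.* Since $\ln d=o(n^{1/3})$, we have $v^{3/2}/\sqrt n\to0$. By Lemma 2.1(2), Lemma A.2 applies to $\pm Z$ with $u=\sqrt v$ and $\delta=3/\sqrt n$. It gives

$$p\sim2(2\pi v)^{-1/2}e^{-v/2}\sim(2\pi)^{-1/2}d^{-2}e^{-y/2}.$$

Hence, with $\lambda=(8\pi)^{-1/2}e^{-y/2}$,

$$Np\to\lambda.\tag{A1}$$

Steps 2–4 use only that $n,d\to\infty$ and that (A1) holds for some $\lambda\in[0,\infty)$.

*Step 2: one factor.* By Lemma 2.1(2), $\mathrm EY=0$ and $\mathrm E|Y|^3=O(1)$. Together with the asymptotic normality of $Z$ and $\sigma_n^2\to2$, this gives $\mathrm EY^2\to1$. By Taylor's formula,

$$\mu=\mathrm Ee^{itY/\sqrt N}-\mathrm E\big(e^{itY/\sqrt N}\mathbf 1_A\big)=1-\frac{t^2\,\mathrm EY^2}{2N}-p+O\big(N^{-3/2}+N^{-1/2}\,\mathrm E(|Y|\mathbf 1_A)\big).$$

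Since $\mathrm E(|Y|\mathbf 1_A)\le(\mathrm E|Y|^3)^{1/3}p^{2/3}=O(N^{-2/3})$, the error term is $o(1/N)$. Thus

$$N(\mu-1)\to-t^2/2-\lambda.\tag{A2}$$

*Step 3: the product.* By Lemma 2.1(1), Lemma 3.1 applies with $\xi_k=R_k$ and $f(a,b)=\varphi(\omega_1^{-1/2}\tau(a,b))$. Put $\psi=\sqrt N(\varphi-\mu)$, so that $N^2Q$ is the expectation in Lemma 3.2. By (A2),

$$\mathrm E|\psi(Z)|^2\le N(1-|\mu|^2)\le2N|1-\mu|=O(1).$$

Outside the event $A$, whose probability tends to zero,

$$\psi(Z)=\sqrt N\big(e^{itY/\sqrt N}-1\big)+\sqrt N(1-\mu)=itY+O\big((1+Y^2)/\sqrt N\big).$$

Hence Lemma 3.2 applies with $h(z)=it(z^2-1)/\sqrt2$, and $N^2Q\to0$. Now (2), Lemma 3.1 and (A2) give

$$\mathrm E\big(e^{itS_\tau}\mathbf 1\{M_\tau\le y\}\big)=\mu^N+o(1)\to e^{-t^2/2}e^{-\lambda}.\tag{A3}$$

*Step 4: the joint law.* Taking $t=0$ in (A3) gives $\Pr(M_\tau\le y)\to e^{-\lambda}>0$. Dividing (A3) by this probability shows that the conditional characteristic function of $S_\tau$, given $M_\tau\le y$, tends to $e^{-t^2/2}$. By Lévy's continuity theorem and the continuity of $\Phi$,

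$$\sup_x\big|\Pr(S_\tau\le x\mid M_\tau\le y)-\Phi(x)\big|\to0.\tag{A4}$$

The value of $\lambda$ in Step 1 satisfies $e^{-\lambda}=F(y)$, and the theorem follows. ■

**Proof of Theorem 3.2:** Suppose that the claim fails. Then, along a subsequence and for some $x,y$ depending on $(n,d)$, the absolute difference stays above a positive constant. Define $v$ and $p$ from $y$ as before, and pass to a further subsequence on which $Np\to\lambda\in[0,\infty]$.

If $\lambda<\infty$, Steps 2–4 apply, and (A4) shows that the difference tends to zero.

If $\lambda=\infty$, consider the number of pairs with $Z_{k\ell}^2>v$. It has mean $Np$ and, by pairwise independence, variance at most $Np$. Chebyshev's inequality gives $\Pr(M_\tau\le y)\le1/(Np)\to0$, so the difference again tends to zero.

Both cases contradict the choice of the subsequence. ■
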